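# Variance function estimation in high dimensions when the mean cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional regression in which the log variance is a sparse additive function of the predictors. Existing theory for variance functions needs a mean that is sparse or smooth. We assume neither, only that the mean has interactions of order at most $m$, so that $m=1$ is an arbitrary additive mean. The predictors are either independent with unknown laws, or dependent with known conditional densities. We show that the problem has a sharp threshold. If $2m+1$ predictors drive the variance, a polynomial-time estimator attains the known-mean minimax rate $tn^{-2\gamma/(2\gamma+1)}+t\log p/n$, where $t$ is the number of variance components and $\gamma$ is their smoothness. If at most $2m$ predictors drive it, no estimator is uniformly consistent. If the $(2m+1)$-th strongest component has a small but detectable size $\kappa$, the unknown mean adds exactly the order $1/(n\kappa^2)$ to the minimax rate.

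## 1 Introduction

A variance function is usually estimated by first removing the mean, through a fit or through local differences. Whatever part of the mean survives is mistaken for noise. For this reason, guarantees for the variance come with assumptions on the mean: smoothness in nonparametric regression, and sparsity in high dimensions.

Kolar and Sharpnack (2012) asked when a high-dimensional variance function can be estimated as well as if the rest of the model were known. Their procedure, HIPPO, fits a sparse linear mean and then a sparse log-linear variance to the residuals. They left open the nonparametric problem, in which the variance follows a sparse additive model.

We solve this problem for two broad classes of designs, and find that neither smoothness nor sparsity of the mean is needed. The reason is that an additive log variance makes the variance a *product*. A product has interactions of all orders, whereas the square of an additive mean has none beyond the second. For instance, let the predictors be independent, let the variance be proportional to $\prod_j v_j(x_j)$ with $\mathbb E v_j=1$, and let $\psi_j=\psi_j(x_j)$ be centered. For every additive mean,

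$$
\mathbb E[\psi_1v_1]=\frac{\mathbb E[y^2\psi_1\psi_2\psi_3]}{\mathbb E[y^2\psi_2\psi_3]-2\,\mathbb E[y\psi_2]\,\mathbb E[y\psi_3]},
$$

provided that $\psi_2$ and $\psi_3$ are correlated with $v_2$ and $v_3$. Any two drivers of the variance thus reveal every other factor, and three drivers reveal them all.

This paper makes three contributions. First, we turn the identity into an estimator, RHINO (Ratios of High-order INteraction mOments). It attains the known-mean rate and selects the drivers of the variance, for means of any fixed interaction order $m$. Second, we prove that $2m+1$ drivers are necessary and determine the minimax rate as the last of them fades. Third, we show that many weak drivers can replace a few strong ones, and that some information on the design is indispensable.

### 1.1 Problem Setup and Notation

We observe $n$ independent copies of $(\mathbf x,y)\in[0,1]^p\times\mathbb R$ with law $P$, where

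$$
y=f(\mathbf x)+V(\mathbf x)^{1/2}\epsilon,\qquad \mathbb E[\epsilon\mid \mathbf x]=0,\quad \mathbb E[\epsilon^2\mid \mathbf x]=1. \tag{1}
$$

The law of $\epsilon$ may depend on $\mathbf x$. Write $[p]=\{1,\dots,p\}$. The mean has *order* $m\ge1$ if

$$
f(\mathbf x)=\sum_{A\subseteq[p],\ |A|\le m}f_A(\mathbf x_A) \tag{2}
$$

for some square integrable functions $f_A$. All of them may be nonzero, and none needs to be continuous.

We consider two designs.

*Design I.* The predictors are independent, with unknown laws $\mu_j$. We put $w_D=\hat w_D=1$ for all $D\subseteq[p]$, and $\eta=0$.

*Design II.* The predictors are dependent. Here $\mu_j$ denotes Lebesgue measure, and $1/w_D(\mathbf x)$ is the conditional density of $\mathbf x_D$ given the other predictors. For $|D|\le2m+2$ we are given functions $\hat w_D$, not depending on the sample, with $\|\hat w_D-w_D\|_P\le\eta$. A known design has $\eta=0$.

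The variance has the form

$$
V(\mathbf x)=v_0\prod_{j\in[p]}v_j(x_j),\qquad \int v_j\,d\mu_j=1, \tag{3}
$$

where $v_0>0$ is a constant. Put $g_j=\log v_j$, $u_j=v_j-1$ and $a_j=\|u_j\|_{\mu_j}$. The *drivers* are the elements of $T=\{j:a_j>0\}$, and $a_{(1)}\ge a_{(2)}\ge\cdots$ are the ordered values of the $a_j$.

The $L^2$ norms under $P$ and $\mu_j$ are $\|\cdot\|_P$ and $\|\cdot\|_{\mu_j}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mu=\otimes_j\mu_j$.

### 1.2 Related Work

For a linear mean, Daye et al. (2012), Kolar and Sharpnack (2012), Dalalyan et al. (2013) and Zhou and Zou (2023) estimate a high-dimensional variance function together with a sparse mean. The oracle theory of Sharpnack and Kolar (2014) needs the mean to have fewer than about $\sqrt n$ nonzero coefficients. Na and Kolar (2021) use a known design density, as our Design II does, but their bounds contain the error of an estimate of the mean.

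A constant variance can be estimated under a dense linear mean when the design is known and $p=o(n^2)$ (Dicker, 2014). This fails for much larger $p$ (Verzelen and Gassiat, 2018). Our results allow $p$ to be exponential in a power of $n$.

The nonparametric question goes back to Hall and Carroll (1989). In one dimension, an $\alpha$-smooth mean adds $n^{-4\alpha}$ to the minimax rate under a fixed design (Wang et al., 2008). Under a random design it adds $n^{-8\alpha\gamma/(4\alpha\gamma+2\alpha+\gamma)}$ (Shen et al., 2020). For an additive mean, constant variance and a random design, Shen et al. obtain $n^{-8\alpha/(4\alpha+1)}\vee n^{-1}$. All these rates degenerate as $\alpha\to0$. Aronow and Lopatto (2026) treat constant variance under rough unknown designs, again with a Hölder mean.

The closest result in spirit is also due to Shen et al. On a full grid, differencing removes an additive mean exactly, so a constant variance can be estimated at the parametric rate. A full grid needs $n\ge2^p$ points. We know of no earlier result that attains the known-mean rate for a nonparametric variance function, under a random design, with a mean that is neither smooth nor sparse.

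Several of our ingredients are classical. The link between location effects and apparent dispersion effects in factorial experiments was studied by Box and Meyer (1986). McGrath and Lin (2001) observed that two dispersion effects create a spurious one in their interaction column. We use such interactions as the signal. The orthogonality behind this is that of Hoeffding (1948), and identification from three factors parallels Kruskal (1977). Sparse additive models and their rates for the mean are treated by Ravikumar et al. (2009) and Raskutti et al. (2012). Trading assumptions on the response for knowledge of the design is the model-X idea of Candès et al. (2018). Our lower bounds disguise a rough mean as noise, as in Wang et al. (2008), and perturb the mean and the design jointly, as in Robins et al. (2009).

## 2 Methodology

An *anchor* with block $G\subseteq[p]$ is a function $\psi(\mathbf x)=\sum_{j\in G}\psi_j(x_j)$ with bounded components and $\sum_j\int_0^1\psi_j(s)^2ds\le1$. Its centered version and its *strength* are

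$$
\bar\psi=\psi-\int\psi\,d\mu,\qquad z(\psi)=\sum_{j\in G}\int\psi_ju_j\,d\mu_j .
$$

Write $\mathbb E_D[\,\cdot\,]=\mathbb E[w_D(\mathbf x)\,\cdot\,]$. Under $\mathbb E_D$ the predictors in $D$ have laws $\mu_j$, and are independent of each other and of the remaining predictors. The law of $y$ given $\mathbf x$ is unchanged. Put $\bar V_D=\mathbb E_DV$.

Let $\psi_1,\dots,\psi_k$ be anchors with disjoint blocks inside $D$, where $k\in\{2m,2m+1\}$. With $\bar\psi_I=\prod_{l\in I}\bar\psi_l$, define

$$
\Lambda_D(\psi_1,\dots,\psi_k)=\mathbb E_D[y^2\bar\psi_{[k]}]-\mathbf 1\{k=2m\}\sum_{I\subset[k],\,|I|=m}\mathbb E_D[y\bar\psi_I]\;\mathbb E_D[y\bar\psi_{[k]\setminus I}]. \tag{4}
$$

**Lemma 1.** *Under (1)–(3),* $\ \Lambda_D(\psi_1,\dots,\psi_k)=\bar V_D\prod_{l\in[k]}z(\psi_l)$.

The mean does not appear on the right-hand side. Let $\mathbf e=(e_1,\dots,e_K)'$ be orthonormal in $L^2[0,1]$. We allow one argument of $\Lambda_D$ to be the vector $\mathbf e(x_j)$, in which case $\Lambda_D$ is computed entrywise.

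RHINO has four steps. Each uses fresh folds of the sample, with sizes proportional to $n$, and the estimates $\hat\Lambda_D$ of Section 2.2.

**Step 1 (anchors).** Divide $[0,1]$ into $N_0$ equal intervals. Maximize $|\hat\Lambda_J(\psi_1,\dots,\psi_{2m})|$ over all sets $J=\{j_1,\dots,j_{2m}\}$ and all anchors $\psi_l=\mathbf 1\{x_{j_l}\in I_l\}$, where each $I_l$ is one of these intervals. On another fold, compute

$$
\hat R_j=\hat\Lambda_{J\cup\{j\}}(\mathbf e(x_j),\psi_1,\dots,\psi_{2m}),\qquad j\notin J .
$$

Let $j_0$ maximize $\|\hat R_j\|$, and set $\psi_0=\mathbf e(x_{j_0})'\hat R_{j_0}/\|\hat R_{j_0}\|$.

**Step 2 (strengths).** Let $G_l$ be the block of $\psi_l$, and let $D=G_0\cup\dots\cup G_{2m}$. For $l\in[2m]$ compute

$$
\hat z_l=\frac{\hat\Lambda_D(\psi_0,\dots,\psi_{2m})}{\hat\Lambda_D(\psi_k:0\le k\le2m,\ k\ne l)},\qquad\text{and then}\qquad \hat M=\frac{\hat\Lambda_D(\psi_1,\dots,\psi_{2m})}{\hat z_1\cdots\hat z_{2m}} .
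$$

**Step 3 (components).** For each $j\in[p]$, choose $l\in[2m]$ such that $j\notin G_k$ for all $k\in[2m]\setminus\{l\}$. Compute

$$
\hat H_j=\hat\Lambda_{D\cup\{j\}}\big(\mathbf e(x_j),\ \psi_k:k\in[2m]\setminus\{l\}\big),\qquad \hat S_j=\hat\Lambda_{D\cup\{j\}}(\psi_1,\dots,\psi_{2m}),
$$

and $\hat{\mathbf b}_j=\hat z_l\hat H_j/\hat S_j$. Select $\hat T=\{j:\|\hat H_j\|>\lambda\}$.

Let $\hat\Gamma_j$ be the empirical version of $\Gamma_j=\int\mathbf e\mathbf e'd\mu_j$. For $j\in\hat T$, let $\hat v_j$ be $1+\mathbf e'\hat\Gamma_j^{-1}\hat{\mathbf b}_j$ clipped to $[1/B,B]$, where $B$ is the bound in Section 3. For $j\notin \hat T$, let $\hat v_j=1$. Put $\hat g_j=\log\hat v_j$.

**Step 4 (level).** Let $\hat\ell$ be $\sum_j\hat g_j(x_j)$ minus its sample mean on one fold. Let $\hat U$ be the sample mean of $\hat w_D\min\{\exp(\hat\ell),1/r_n\}$ on another fold. Return

$$
\hat V=|\hat M|\exp(\hat\ell)/\hat U .
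$$

If any step is undefined, return $\hat V=1$.

### 2.1 Tuning Parameter Selection

We take $\mathbf e$ to be the Legendre basis of the piecewise polynomials of degree less than $d$ on $N$ equal intervals. Then $K=Nd$ and $\sup_s\|\mathbf e(s)\|^2=Nd^2$. Let $\tau$ bound the approximation error of this basis (Assumption 4), and let $t$ bound $|T|$. Given a lower bound $\kappa$ on $a_{(2m+1)}$, define

$$
\nu^2=\frac1n+\eta^2,\qquad \rho^2=\tau^2+\frac{K+\log p}{n}+\eta^2,\qquad r_n^2=t\rho^2+\frac{\nu^2}{\kappa^2}. \tag{5}
$$

The threshold $\lambda$ is a large constant times $\rho$, and $N_0$ is a large constant. Only the truncation in Step 4 uses $t$ or $\kappa$.

### 2.2 Optimization Procedure

Pair each observation with an independent draw $\tilde{\mathbf x}\sim\mu$. Under Design I, half of the sample is set aside to supply these draws. Under Design II they are simulated. They are also used to form $\hat\Gamma_j$.

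Let $Y$ stand for $y$ or $y^2$. Because the blocks are disjoint,

$$
\mathbb E_D[Y\bar\psi_I]=\mathbb E\Big[w_D(\mathbf x)\,Y\prod_{l\in I}\{\psi_l(\mathbf x)-\psi_l(\tilde{\mathbf x})\}\Big]. \tag{6}
$$

We replace $w_D$ by $\hat w_D$, estimate this mean by the algorithm of Hopkins (2020), and substitute in (4) to obtain $\hat\Lambda_D$. The failure probability allotted to a fold is divided equally among the means estimated on it. Step 1 examines $O(p^{2m})$ candidates, so RHINO runs in polynomial time for fixed $m$.

When all drivers are individually weak, we use *diffuse RHINO*. It replaces Step 1 by maximizing $|\hat\Lambda_{[p]}(\psi_0,\dots,\psi_{2m})|$ over a finite list of anchors with larger blocks, and takes $\kappa=1$ in (5). The lists are given in Section A.4.

## 3 Theoretical Properties of RHINO

Fix $m$, $\gamma>0$, $B\ge1$ and $\delta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these four numbers. Proofs are in the Appendix.

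*Assumption 1.* Design I or Design II holds. Each $\mu_j$ has a density with values in $[1/B,B]$. Under Design II, we have $1/B\le w_D\le B$ and $0\le\hat w_D\le B$ for $|D|\le2m+2$, and

$$
\operatorname{Var}\Big(\sum_jh_j(x_j)\Big)\le B\sum_j\|h_j\|_{\mu_j}^2\quad\text{for all }h_1,\dots,h_p. \tag{7}
$$

*Assumption 2.* The mean has order $m$, and $\mathbb E[y^8\mid\mathbf x_J]\le B$ almost surely whenever $|J|\le2m+1$.

*Assumption 3.* We have $|T|\le t$, $\sum_ja_j^2\le B$ and $\mathbb E\log V\ge-B$. Each factor satisfies $1/B\le v_j\le B$ and $|v_j(s)-v_j(s')|\le B|s-s'|^{\min(\gamma,1)}$.

*Assumption 4.* For each $j\in T$ there is $\boldsymbol\alpha_j\in\mathbb R^K$ with $\|u_j-\mathbf e'\boldsymbol\alpha_j\|_\infty\le\tau$.

Inequality (7) is the additive counterpart of a bound on the largest eigenvalue of the design. It holds automatically under Design I. Assumption 2 is the only condition on the mean.

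**Theorem 1.** *Suppose that Assumptions 1–4 hold, that $t\rho^2\le c$ and $Nd^2\log n\le cn$, and that*

$$
a_{(2m)}\ge1/B,\qquad a_{(2m+1)}\ge\kappa\ge C\rho .
$$

*Then, with probability at least $1-\delta$, RHINO satisfies*

$$
\|\log\hat V-\log V\|_P^2+\sum_j\|\hat g_j-g_j\|^2_{\mu_j}\le C\Big(t\rho^2+\frac{\nu^2}{\kappa^2}\Big) \tag{8}
$$

*and*

$$
\{j:a_j\ge C\rho\}\subseteq\hat T\subseteq T. \tag{9}
$$

For independent predictors, no single driver has to be strong. It is enough that the variance stays away from functions of $2m$ variables.

**Theorem 2.** *Suppose that Assumptions 1–4 hold under Design I, that $t\rho^2\le c$ and $Nd^2\log n\le cn$, and that*

$$
\sum_{j>2m}a_{(j)}^2\ge1/B .
$$

*Then, with probability at least $1-\delta$, diffuse RHINO satisfies (9), and satisfies (8) with right-hand side $Ct\rho^2$. For $m=1$ it runs in polynomial time.*

Our next result shows that the number $2m+1$ cannot be lowered. The bound is local: it holds at every bounded variance function, even if the statistician is told that the truth is one of two functions.

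**Theorem 3.** *Let $\mathbf x$ be uniform on $[0,1]^p$, with $p\ge2m$ and $n\ge3$. Let $V$ have the form (3), with $V$ and all $v_j$ taking values in $[1/M,M]$. Put*

$$
\kappa=\Big\|\prod_{j>2m}v_j-1\Big\|_P,\qquad V_h=V\cdot\frac{v_1+h}{v_1}.
$$

*There is $c=c(m,M)>0$ such that the following holds for $0<h\le c\min\{1,(\kappa\sqrt n)^{-1}\}$. For every estimator $\hat V$, there is a model (1) with variance $V^\circ\in\{V,V_h\}$, a mean of order $m$ with $|f|\le1$, and uniformly subgaussian errors, under which*

$$
\mathbb P\big(\|\log\hat V-\log V^\circ\|_P\ge ch\big)\ge1/5 .
$$

*If also $h\le c/\log n$, the errors can be taken standard normal and independent of $\mathbf x$.*

If $V$ has at most $2m$ drivers, we may label them so that $\kappa=0$. Then $h$ can be a constant, and no estimator is uniformly consistent. Even with Gaussian errors, no polynomial rate is possible.

We now specialize to factors in the Hölder ball of smoothness $\gamma$ and radius $B$, with $\eta=0$. Taking $d=\lceil\gamma\rceil$ and $N\asymp n^{1/(2\gamma+1)}$ gives $\tau\le CN^{-\gamma}$. Hence $\rho\asymp\rho_*$, where

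$$
\rho_*^2=n^{-2\gamma/(2\gamma+1)}+\frac{\log p}{n}.
$$

Let $\mathcal P(t,\kappa)$ be the class of such models that satisfy Assumptions 1–3, $a_{(2m)}\ge1/B$ and $a_{(2m+1)}\ge\kappa$.

**Theorem 4.** *Let $B$ be sufficiently large in terms of $m$ and $\gamma$. Suppose that $t\ge2m+2$, $p\ge t^2$, $t\rho_*^2\le c$ and $C\rho_*\le\kappa\le1/4$. Then the minimax rate over $\mathcal P(t,\kappa)$ for the loss $\|\log\hat V-\log V\|_P^2$ is*

$$
\mathcal R=t\,n^{-2\gamma/(2\gamma+1)}+\frac{t\log p}{n}+\frac1{n\kappa^2}.
$$

*That is, RHINO has loss at most $C\mathcal R$ with probability at least $1-\delta$ throughout the class. Every estimator has loss at least $c\mathcal R$ with probability at least $1/10$ at some member with uniform design and Gaussian errors. The first two terms remain a lower bound when $f=0$ is known.*

In this range, the unknown mean costs nothing in rate if and only if

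$$
\kappa^2\gtrsim \frac{1}{t\,(n^{1/(2\gamma+1)}+\log p)}.
$$

For example, take an additive mean, $\gamma=2$, fixed $t$, and $p$ polynomial in $n$. Two drivers do not permit uniform consistency. A third driver of size $n^{-1/10}$ restores the rate $n^{-4/5}$.

Finally, information on the design is needed however many drivers there are.

**Theorem 5.** *Let $V$ be a product of functions of $x_1,\dots,x_{p-2}$ with $1/M\le V\le M$, and let $0<\eta\le1$. For every $n$ and every estimator, there is a model (1) with the following properties:*

- *the mean is additive with $|f|\le1$, and the errors are uniformly subgaussian;*
- *the design density lies in $[3/4,5/4]$, and $|w_D-1|\le\eta$ for all $D$;*
- *the variance $V^\circ$ is either $V$ or $\{1+\eta/(8M^2)\}V$;*
- *$\|\log\hat V-\log V^\circ\|_P\ge c(M)\eta$ with probability at least $1/4$.*

## 4 Examples

### 4.1 Example 1

Consider the log-linear model of Kolar and Sharpnack (2012), $\log V=\theta_0+\mathbf x'\boldsymbol\theta$, under Design I. Let $f=\boldsymbol\beta'(\mathbf x-\mathbb E\mathbf x)$. Assumptions 2 and 3 hold if $|\theta_0|$, $\|\boldsymbol\theta\|$, $\|\boldsymbol\beta\|$ and $\mathbb E[\epsilon^8\mid\mathbf x]$ are bounded. Moreover $a_j\asymp|\theta_j|$.

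With $N=1$ and $d=\lceil\log n\rceil$, Taylor's theorem gives $\tau\le Cn^{-1/2}$, so $\rho^2\asymp\log(np)/n$. Put $\hat\theta_j=12\int_0^1(s-\frac12)\hat g_j(s)\,ds$.

Suppose that $t\log(np)\le cn$ and that $\boldsymbol\theta$ is bounded away from the $2$-sparse vectors. Theorem 2 then gives, in polynomial time and with probability at least $1-\delta$,

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le C\,\frac{t\log(np)}n .
$$

The support is recovered exactly if $\min_{j\in T}|\theta_j|\ge C\sqrt{\log(np)/n}$. All $p$ entries of $\boldsymbol\beta$ may be nonzero.

By comparison, the analysis of HIPPO assumes a sparse $\boldsymbol\beta$, $t=o(n^{1/3})$, and $\min_{j\in T}|\theta_j|\gtrsim t\log p\log n/\sqrt n$. It also addresses unbounded predictors and asymptotic normality, which we do not.

### 4.2 Example 2

Let $x_1,\dots,x_p$ be a Markov chain whose initial and transition densities lie in $[1/M,M]$. The conditional density of $\mathbf x_D$ is a normalized product of at most $2|D|$ of these densities, so $M^{-4|D|}\le w_D\le M^{4|D|}$.

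The law of $(x_j,x_{j+1})$ dominates $M^{-2}$ times the product of its marginals. Hence the maximal correlation of $x_j$ and $x_k$ is at most $(1-M^{-2})^{|j-k|}$, which gives (7).

If the densities are estimated on separate data with uniform error $\eta_0$ and clipped to $[1/M,M]$, then $\eta\le C\eta_0$. For fixed $\kappa$, the known-mean rate is therefore retained whenever $\eta_0\le C\rho_*$.

## 5 Discussion

Under a sparse additive log variance, the effect of an arbitrary mean of order $m$ is governed by the number of predictors that drive the variance. Constant variance and the one-dimensional problem, on which most lower bounds in the literature rest, both lie below the threshold $2m+1$. Above it, the mean has no effect on the rate.

The phenomenon relies on the product form (3). The constants depend on the size of the mean through $B$, so we do not claim asymptotic efficiency. Two questions remain open. One is the minimax rate when $\kappa$ is smaller than $\rho_*$. The other is whether Theorem 2 can be attained in polynomial time for $m\ge2$.

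## Appendix

### A.1 Known results

**Mean estimation** (Lugosi and Mendelson, 2019; Hopkins, 2020). Consider $n$ i.i.d. random vectors with covariance $\Sigma$, and let $\exp(-cn)\le\delta'\le1/2$. There is a polynomial-time estimator of their mean whose Euclidean error is at most

$$
C\sqrt{\{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(1/\delta')\}/n}
$$

with probability at least $1-\delta'$. Here $c$ and $C$ are universal.

**Matrix Chernoff bound** (Tropp, 2012). Consider $n$ i.i.d. positive semidefinite $K\times K$ matrices of norm at most $\zeta$, whose expectation has smallest eigenvalue at least $b$. Their average has smallest eigenvalue at least $b/2$, except with probability at most $K\exp\{-nb/(8\zeta)\}$.

**Testing bounds** (Tsybakov, 2009, Chapter 2). Suppose that two mixtures of sampling distributions are within total variation distance $1/2$, and that their targets are at least $2s$ apart. Then any estimator errs by at least $s$ with probability at least $1/4$ under one of the mixtures (Le Cam).

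Suppose instead that $P_0,\dots,P_L$, with $L\ge2$, have targets pairwise at least $2s$ apart, and that $\mathrm{KL}(P_i,P_0)\le(\log L)/10$ for all $i$. Then any estimator errs by at least $s$ with probability at least $1/10$ under some $P_i$ (Fano).

**Packings** (Massart, 2007, Lemmas 4.7 and 4.10). The cube $\{\pm1\}^k$ contains at least $\exp(k/8)$ points at pairwise Hamming distance at least $k/4$. If $p'\ge4k$, there are at least $\exp\{ck\log(p'/k)\}$ subsets of $[p']$ of size $k$ whose pairwise symmetric differences have size at least $k/2$.

### A.2 Technical results

**Proof of Lemma 1.** Both sides are linear in each anchor. We may therefore assume that $\psi_l$ depends on a single coordinate $j_l\in D$. Let $J=\{j_1,\dots,j_k\}$, and recall that $\mathbb E_D[y^2\mid\mathbf x]=V+f^2$.

By independence under $\mathbb E_D$ and the normalization in (3),

$$
\mathbb E_D[V\bar\psi_{[k]}]=\bar V_D\prod_l\int\bar\psi_lv_{j_l}\,d\mu_{j_l}=\bar V_D\prod_lz(\psi_l).
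$$

Next expand $f^2=\sum_{A,A'}f_Af_{A'}$. If some $j_l\notin A\cup A'$, integrating over $x_{j_l}$ shows that $\mathbb E_D[f_Af_{A'}\bar\psi_{[k]}]=0$. Since $|A\cup A'|\le2m$, this settles the case $k=2m+1$.

If $k=2m$, the surviving pairs are $A=\{j_l:l\in I\}$ and $A'=J\setminus A$, with $|I|=m$. By independence, each contributes

$$
\mathbb E_D[f_A\bar\psi_I]\;\mathbb E_D[f_{A'}\bar\psi_{[k]\setminus I}].
$$

The only term of (2) that involves all of $\mathbf x_A$ is $f_A$. Hence $\mathbb E_D[f_A\bar\psi_I]=\mathbb E_D[y\bar\psi_I]$, and likewise for $A'$. These contributions are exactly the ones subtracted in (4). ∎

In the rest of this section and in Sections A.3 and A.4, Assumptions 1–4 hold and $\rho\le1$.

**Lemma 2.** *Fix $D$, with $|D|\le2m+2$ under Design II, and fix at most $2m+1$ anchors with disjoint blocks in $D$. Let $\exp(-cn)\le\delta'\le1/2$. With probability at least $1-\delta'$, the estimate of (6) has error at most*

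$$
C\big(\eta+\sqrt{\log(1/\delta')/n}\big).
$$

*If one anchor is replaced by $\mathbf e(x_j)$, the Euclidean error obeys the same bound with $K+\log(1/\delta')$ in place of $\log(1/\delta')$. Both bounds also hold for $\hat\Lambda_D$.*

*Proof.* Write $d_l=\psi_l(\mathbf x)-\psi_l(\tilde{\mathbf x})=\sum_{j\in G_l}d_{lj}$, where $d_{lj}$ depends only on $(x_j,\tilde x_j)$. We first show that

$$
\mathbb E\Big[Y^2\prod_ld_l^2\Big]\le C. \tag{10}
$$

Since $w_D\ge1/B$, it suffices to prove this under $\mathbb E_D$. There the $d_{lj}$ are independent and centered, with $\sum_j\mathbb E_Dd_{lj}^2\le2B$. Assumption 2 and the bounds on $w_D$ give $\mathbb E_D[Y^4\mid\mathbf x_J]\le C$ for $|J|\le2m+1$.

Decompose $d_l^2=\sum_jd_{lj}^2+O_l$, where $O_l=\sum_{j\ne j'}d_{lj}d_{lj'}$. By orthogonality, $\mathbb E_DO_l^2\le2(2B)^2$. Expanding the product in (10) gives one term for each subset $I$ of the anchors:

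$$
\sum_{(j_l)_{l\in I}}\mathbb E_D\Big[\prod_{l\in I}d_{lj_l}^2\cdot Y^2\prod_{l\notin I}O_l\Big].
$$

Condition on $(\mathbf x_J,\tilde{\mathbf x}_J)$, where $J=\{j_l:l\in I\}$. The $O_l$ with $l\notin I$ are independent of these variables and of each other. By Cauchy–Schwarz, the conditional expectation of $Y^2\prod_{l\notin I}|O_l|$ is at most $C$. The term is therefore at most $C(2B)^{|I|}$, which proves (10).

By (10), the target (6) is bounded, and the variable with $\hat w_D$ in place of $w_D$ has bounded variance. By Cauchy–Schwarz, this replacement changes the mean by at most $C\eta$.

In the vector case, apply these facts to the anchors $\boldsymbol\phi'\mathbf e(x_j)$ with $\|\boldsymbol\phi\|=1$. The target has norm at most $C$ and the bias has norm at most $C\eta$. The covariance has operator norm at most $C$ and trace at most $CK$.

The mean estimation bound now gives the claims about (6). The claim about $\hat\Lambda_D$ follows because (4) is a fixed polynomial in boundedly many such means, with at most one vector factor in each term. ∎

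Put $\mathbf b_j=\int\mathbf e\,u_j\,d\mu_j$, the vector of strengths of $\mathbf e(x_j)$.

**Lemma 3.**

1. *For every anchor, $|z(\psi)|\le B$. For every $D$ as in Lemma 2, $c\le\bar V_D\le C$.*
2. *For $j\in T$, $\|\mathbf b_j\|\le\sqrt Ba_j$ and $\|\mathbf b_j-\Gamma_j\boldsymbol\alpha_j\|\le\sqrt B\tau$.*
3. *If $a_j\ge2\tau$, then $\|\mathbf b_j\|\ge a_j/(3\sqrt B)$.*
4. *If $a_j\ge\vartheta$ and $BN_0^{-\min(\gamma,1)}\le\vartheta/2$, then one of the $N_0$ equal intervals $I$ satisfies $|\int_Iu_j\,d\mu_j|\ge\vartheta^2/(2BN_0)$.*

*Proof.* The bound on $z(\psi)$ and part 2 follow from Cauchy–Schwarz and the bound on the density of $\mu_j$. The bound on $\bar V_D$ follows from the bounds on $w_D$ and from $\exp(-B)\le\mathbb EV\le\mathbb Ey^2\le B$.

For part 3, combine $a_j^2\le\boldsymbol\alpha_j'\mathbf b_j+\tau a_j$ with $\|\boldsymbol\alpha_j\|\le\sqrt B(a_j+\tau)$.

For part 4, let $\bar u$ be the step function that agrees with $u_j$ at the left endpoints of the intervals. Then $|\bar u|\le B$ and $\|\bar u-u_j\|_\infty\le\vartheta/2$. Hence $\int\bar uu_j\,d\mu_j\ge a_j^2-a_j\vartheta/2\ge\vartheta^2/2$, and some interval contributes at least a fraction $1/N_0$ of this integral. ∎

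### A.3 Proof of Theorem 1

We first show that Steps 2–4 succeed with any sufficiently strong anchors. We then show that Step 1 finds such anchors. Each fold is analyzed conditionally on the earlier ones. Boundedly many events are used, and enlarging the constants makes each fail with probability at most a small multiple of $\delta$.

**Lemma 4.** *Fix anchors $\psi_0,\dots,\psi_{2m}$ with disjoint blocks, which are singletons under Design II. Suppose that $z_l=z(\psi_l)$ satisfies $|z_0|\ge c_0\kappa$, and $|z_l|\ge c_0$ for $l\in[2m]$. If $r_n\le c$ and $Nd^2\log n\le cn$, then Steps 2–4 give (8) and (9) with probability at least $1-\delta/2$. The constants may also depend on $c_0$.*

*Proof.* Note that $\kappa\le C$ by Lemma 3(1), and that $t,K\le n$ because $r_n\le1$.

*Step 2.* Only boundedly many scalars are estimated, so each has error at most $C\nu$ by Lemma 2. By Lemma 1, the population version of $\hat z_l$ is $z_l$, and its denominator has absolute value at least $c\kappa$. The population version of $\hat M$ is $\bar V_D$. Since $\nu/\kappa\le r_n$ is small,

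$$
|\hat z_l-z_l|\le C\nu/\kappa,\qquad|\hat M/\bar V_D-1|\le C\nu/\kappa. \tag{11}
$$

*Step 3.* By Lemma 1, the targets of $\hat H_j$ and $\hat S_j$ are

$$
H_j=\frac{S_j}{z_l}\,\mathbf b_j,\qquad S_j=\bar V_{D\cup\{j\}}\prod_{k\in[2m]}z_k,
$$

and $c\le|S_j|\le C$. By Lemma 2 and a union bound, all $2p$ estimation errors are at most $C\rho$. Take $\lambda$ equal to this bound.

Since $\mathbf b_j=0$ for $j\notin T$, we get $\hat T\subseteq T$. If $a_j$ exceeds a large multiple of $\rho$, Lemma 3(3) gives $\|H_j\|>2\lambda$, and so $j\in\hat T$. This proves (9).

By (11) and Lemma 3(2),

$$
\|\hat{\mathbf b}_j-\mathbf b_j\|\le|\hat z_l|\,\Big\|\frac{\hat H_j}{\hat S_j}-\frac{H_j}{S_j}\Big\|+\Big|\frac{\hat z_l}{z_l}-1\Big|\,\|\mathbf b_j\|\le C\Big(\rho+\frac{a_j\nu}{\kappa}\Big).
$$

The matrix Chernoff bound gives $\|\hat\Gamma_j^{-1}\|_{\rm op}\le2B$ for all $j\in T$, except with probability $tK\exp\{-cn/(Nd^2)\}$. This probability is small by assumption.

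Since $\mathbf e'\boldsymbol\alpha_j$ is bounded, $\mathbb E\|(\hat\Gamma_j-\Gamma_j)\boldsymbol\alpha_j\|^2\le CK/n$. By Markov's inequality, the sum of these squared norms over $j\in T$ is at most $CtK/n$. Moreover,

$$
\|\hat\Gamma_j^{-1}\hat{\mathbf b}_j-\boldsymbol\alpha_j\|\le2B\big(\|\hat{\mathbf b}_j-\mathbf b_j\|+\sqrt B\tau+\|(\hat\Gamma_j-\Gamma_j)\boldsymbol\alpha_j\|\big).
$$

Clipping does not increase the distance to $v_j$, and the logarithm is $B$-Lipschitz on $[1/B,B]$. For $j\in T\setminus\hat T$, (9) gives $\|g_j\|_{\mu_j}\le Ba_j\le C\rho$. Summing over $T$ and using $\sum_ja_j^2\le B$, we obtain

$$
\sum_j\|\hat g_j-g_j\|_{\mu_j}^2\le Cr_n^2. \tag{12}
$$

*Step 4.* Put $\ell=\log V-\mathbb E\log V$, $U=\exp(\ell)$ and $\Delta=\hat\ell-\ell$. By (7) and (12), the function $\sum_j(\hat g_j-g_j)$ has variance at most $Cr_n^2$, and $\sum_j\hat g_j$ has variance at most $C$. Chebyshev's inequality for the sample mean used in centering then gives $\|\Delta\|_P\le Cr_n$.

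Since $U\le\exp(B)V$, we have $\mathbb EU^2\le C\,\mathbb Ey^4\le C$. Jensen's inequality gives $\mathbb E_DU\ge\mathbb EU/B\ge1/B$.

Let $\tilde U=\min\{\exp(\hat\ell),1/r_n\}$. Pointwise,

$$
|\tilde U-U|\le2U|\Delta|+r_n^{-1}\mathbf 1\{|\Delta|>1\}+r_nU^2,\qquad \tilde U^2\le9U^2+r_n^{-2}\mathbf 1\{|\Delta|>1\}.
$$

As $P(|\Delta|>1)\le Cr_n^2$, it follows that $\mathbb E|\tilde U-U|\le Cr_n$ and $\mathbb E\tilde U^2\le C$. Therefore

$$
|\mathbb E[\hat w_D\tilde U]-\mathbb E_DU|\le B\,\mathbb E|\tilde U-U|+\eta\|U\|_P\le Cr_n .
$$

Chebyshev's inequality now gives $|\hat U/\mathbb E_DU-1|\le Cr_n$.

Finally, $V=\bar V_DU/\mathbb E_DU$, so

$$
\log\hat V-\log V=\Delta+\log(|\hat M|/\bar V_D)-\log(\hat U/\mathbb E_DU).
$$

Each term has norm at most $Cr_n$. Together with (12), this proves (8). ∎

It remains to analyze Step 1. By Lemma 3(4) with $\vartheta=1/B$ and Lemma 1, some candidate has $|\Lambda_J|\ge c$. There are at most $(pN_0)^{2m}$ candidates, so all of them are estimated with error at most $C\rho$. The selected candidate therefore has $|\Lambda_J|\ge c/2$. Since $\bar V_J$ and all strengths are bounded above, each of its $2m$ strengths is bounded away from zero.

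The target of $\hat R_j$ is thus $\chi_j\mathbf b_j$, where $c\le|\chi_j|\le C$, and all errors are at most $C\rho$. Because $|J|=2m$, some $j\notin J$ has $a_j\ge\kappa$. Lemma 3(3) gives $\|\hat R_{j_0}\|\ge c\kappa-C\rho$. Consequently

$$
|z(\psi_0)|=\frac{|\hat R_{j_0}'\mathbf b_{j_0}|}{\|\hat R_{j_0}\|}\ge\frac{\|\hat R_{j_0}\|-C\rho}{|\chi_{j_0}|}\ge c_0\kappa
$$

when $\kappa/\rho$ is large enough. The hypotheses of the theorem make $r_n$ small, since $\nu\le\rho$. Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 2

Here $\eta=0$, and $\Lambda=\Lambda_D$ does not depend on $D$. It suffices to construct a list of tuples $(\psi_0,\dots,\psi_{2m})$ with disjoint blocks that has two properties:

- the logarithm of its size is at most $Cnt\rho^2$;
- one of its tuples has all strengths bounded away from zero.

Indeed, Lemma 2 then shows that $\Lambda$ is estimated on a fresh fold with error at most $C\sqrt t\rho$ over the whole list. As in Section A.3, the maximizer has all strengths bounded away from zero. Lemma 4 with $\kappa=1$ gives the result.

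**A list for general $m$.** Take all tuples of $2m+1$ disjoint nonempty blocks of total size at most $t$. For a block $G$, take the anchors $\sum_{j\in G}\boldsymbol\phi_j'\mathbf e(x_j)$, where $\boldsymbol\phi$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^{K|G|}$ with at most $5^{K|G|}$ points. The list has at most $\{(2m+1)p+1\}^t5^{Kt}$ members, which gives the first property.

Put $k=2m+1$, and deal the drivers cyclically into $k$ blocks in decreasing order of $a_j$. Every block $G$ then satisfies

$$
\sum_{j\in G}a_j^2\ge\sum_{i\ge1}a_{(ik)}^2\ge\frac1k\sum_{j\ge k}a_{(j)}^2\ge\frac1{kB}.
$$

By Lemma 3(3),

$$
\sum_{j\in G}\|\mathbf b_j\|^2\ge\frac{1/(kB)-4t\tau^2}{9B}\ge c .
$$

The net contains an anchor with strength at least $\frac12(\sum_{j\in G}\|\mathbf b_j\|^2)^{1/2}$. This gives the second property.

**A polynomial list for $m=1$.** The idea is that the mean cannot mask many small drivers at once. Write $f=\mathbb Ey+\sum_jf_j(x_j)$ with centered $f_j$, so that $\sum_j\mathbb Ef_j^2\le B$. Let $\bar{\mathbf e}_j=\mathbf e(x_j)-\mathbb E\mathbf e(x_j)$. By independence,

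$$
\mathbf q_j:=\mathbb E[y^2\bar{\mathbf e}_j]-2\,\mathbb E[y]\,\mathbb E[y\bar{\mathbf e}_j]=(\mathbb EV)\,\mathbf b_j+\mathbb E[f_j^2\bar{\mathbf e}_j].
$$

On a separate fold, Lemma 2 gives estimates with $\max_j\|\hat{\mathbf q}_j-\mathbf q_j\|\le\lambda'$, where $\lambda'=C\rho$.

Let $\omega=\exp(-B)/(96B^2)$. For $G\subseteq[p]$, let $\psi^G=\sum_{j\in G}\boldsymbol\phi_j'\mathbf e(x_j)$, where $\boldsymbol\phi$ maximizes

$$
F(\boldsymbol\phi)=\sum_{j\in G}\big(\boldsymbol\phi_j'\hat{\mathbf q}_j-\lambda'\|\boldsymbol\phi_j\|\big)\quad\text{subject to}\quad\sum_{j\in G}\|\boldsymbol\phi_j\|^2\le1,\quad\max_{j\in G}\|\boldsymbol\phi_j'\mathbf e\|_\infty\le\omega .
$$

This is a convex program. Its constraints are checked by maximizing univariate polynomials, so it can be solved in polynomial time to the constant accuracy needed below.

For any feasible $\boldsymbol\phi$, with associated anchor $\psi$, we have $\sum_j|\mathbb E[f_j^2\boldsymbol\phi_j'\bar{\mathbf e}_j]|\le2\omega B$. Hence

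$$
(\mathbb EV)z(\psi)-2\omega B-2\lambda'\sum_j\|\boldsymbol\phi_j\|\le F(\boldsymbol\phi)\le(\mathbb EV)z(\psi)+2\omega B. \tag{13}
$$

The $u_j$ are equicontinuous and the densities of the $\mu_j$ are bounded below. We can therefore choose a constant $\vartheta\le(12B)^{-1/2}$ such that $a_j<\vartheta$ implies $\|u_j\|_\infty\le\omega/(8B)$.

The list has two parts. The first consists of all triples of interval indicators in distinct coordinates, with $N_0$ chosen for $\vartheta$ as in Lemma 3(4). The second consists of all triples $(\psi^{G_0},\psi^{G_1},\psi^{G_2})$, where the blocks are obtained by deleting two elements of $[p]$ and cutting the rest into three consecutive runs. The list has $O(p^4)$ members.

If $a_{(3)}\ge\vartheta$, the first part contains a suitable triple by Lemma 3(4).

Otherwise, delete the two strongest drivers. The remaining $a_j^2$ are each below $1/(12B)$ and sum to at least $1/B$. Cutting greedily gives three runs $G$, each with

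$$
E_G:=\sum_{j\in G}a_j^2\ge\frac1{4B}.
$$

Fix such a run. Let $\boldsymbol\phi_j^*=\boldsymbol\alpha_j/A_G$ for $j\in G\cap T$ and $\boldsymbol\phi^*_j=0$ otherwise, where $A_G^2=\sum_{j\in G\cap T}\|\boldsymbol\alpha_j\|^2$. When $t\rho^2$ is small, we have $\sqrt t\tau\le\sqrt{E_G}/2$ and $\tau\le\omega/(8B)$. The triangle inequality gives

$$
\frac1{4B}\le A_G\le\frac32\sqrt{BE_G}.
$$

Thus $\|\mathbf e'\boldsymbol\phi_j^*\|_\infty\le4B(\|u_j\|_\infty+\tau)\le\omega$, and $\boldsymbol\phi^*$ is feasible. Its strength is at least

$$
\frac{E_G-\sqrt t\,\tau\sqrt{E_G}}{A_G}\ge\frac1{6B},
$$

and $\sum_j\|\boldsymbol\phi_j^*\|\le\sqrt t$. Applying (13) to $\boldsymbol\phi^*$ and to the maximizer, and using $\mathbb EV\ge\exp(-B)$, we get

$$
z(\psi^G)\ge\frac1{6B}-\exp(B)\big(4\omega B+2\lambda'\sqrt t\big)\ge\frac1{12B}.
$$

So the second part of the list contains a suitable triple. ∎

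### A.5 Proof of Theorem 3

In this proof, constants depend only on $m$ and $M$. Note that $v_0=\mathbb EV\in[1/M,M]$. Define

$$
q_\pm=\frac{\sqrt{v_0h}}2\Big(\prod_{j=2}^{m+1}v_j\pm\prod_{j=m+2}^{2m}v_j\Big),
$$

where an empty product equals $1$. Then $|q_\pm|\le C\sqrt h$ and

$$
q_+^2-q_-^2=v_0h\prod_{j=2}^{2m}v_j .
$$

Divide $[0,1]$ into $L=4n^2$ equal cells. Let $\xi(\cdot)$ be a step function whose values on the cells are independent random signs. Put $f_\pm(\mathbf x)=\xi(x_{m+1})q_\pm(\mathbf x)$. Each of these is a function of $x_2,\dots,x_{m+1}$ plus a function of $x_{m+1},\dots,x_{2m}$, so it has order $m$.

Consider the two models

$$
\begin{aligned}
H_0:&\quad y=f_+(\mathbf x)+\xi'q_-(\mathbf x)+(V-q_-^2)^{1/2}Z,\\
H_1:&\quad y=f_-(\mathbf x)+\xi'q_+(\mathbf x)+(V_h-q_+^2)^{1/2}Z.
\end{aligned}
$$

The function $\xi$ is drawn once. The random sign $\xi'$ and the standard normal $Z$ are drawn afresh for each observation. For small $h$, we have $|f_\pm|\le1$, and both Gaussian variances are at least $1/(2M)$. Given $\xi$, these are models of the form (1), with means $f_+$ and $f_-$ and variances $V$ and $V_h$.

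With probability at least $1-n^2/(2L)=7/8$, the $n$ observed values of $x_{m+1}$ fall in distinct cells. On that event, the values of $\xi$ at the observations are independent signs. Hence each mixture over $\xi$ is within total variation distance $1/8$ of an i.i.d. sample from

$$
y=\xi''q_++\xi'q_-+A_i(\mathbf x)^{1/2}Z,\qquad A_0=V-q_-^2,\quad A_1=V_h-q_+^2,
$$

where $\xi''$ is another fresh sign. These two laws differ only through

$$
A_1-A_0=v_0h\prod_{j=2}^{2m}v_j\cdot\Big(\prod_{j>2m}v_j-1\Big).
$$

The Kullback–Leibler divergence between $N(0,A_0)$ and $N(0,A_1)$ is at most $(A_1-A_0)^2/(2A_0A_1)$. Adding the same independent variable to both does not increase it. The divergence between the two i.i.d. samples is therefore at most $Cnh^2\kappa^2$.

By Pinsker's inequality, the two mixtures are within total variation distance $1/4+C\sqrt nh\kappa\le1/2$. Since $\log V_h-\log V=\log(1+h/v_1)\ge h/(2M)$, Le Cam's bound gives the first claim.

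For the second claim, take the values of $\xi$, and the variables $\xi'$ and $\xi''$, to be standard normal. The argument is unchanged, and given $\xi$ the errors are now exactly Gaussian. We have $\|\xi\|_\infty\le4\sqrt{\log n}$ except with prior probability $2Ln^{-8}\le1/20$. Outside that event, $|f_\pm|\le C\sqrt{h\log n}\le1$. Discarding the event leaves an error probability of at least $1/4-1/20=1/5$. ∎

### A.6 Proof of Theorem 4

The upper bound is Theorem 1. Its condition $Nd^2\log n\le cn$ holds because $t\rho_*^2\le c$ forces $n$ to be large.

For the lower bounds, take the uniform design and Gaussian errors. Let $V^0$ be the product with $v_0=1$ and with nonconstant factors

$$
v_j(s)=1+(s-\tfrac12)\quad(j\le2m),\qquad v_{2m+1}(s)=1+\sqrt{12}\,\kappa\,(s-\tfrac12).
$$

*The third term.* Apply Theorem 3 to $V^0$ with $h=c/(\kappa\sqrt n)$. Since $\kappa\ge\rho_*$, we have $h\le cn^{-1/(4\gamma+2)}$, so the Gaussian version applies when $c$ is small. The normalized first factor of $V^0_h$ is $(v_1+h)/(1+h)$. Thus all the models involved lie in $\mathcal P(t,\kappa)$ when $B$ is large. This gives the lower bound $c/(n\kappa^2)$.

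*The first two terms.* Let $f=0$ and $t'=t-2m-1$, so that $t'\ge t/(2m+2)$. Consider variances $V=V^0\prod_{j>2m+1}v_j$ with $t'$ additional nonconstant factors, each with values in $[1/2,3/2]$ and integral $1$. Since $\mathbb E[V/V^0]=1$,

$$
\mathrm{KL}(P_V^n,P_{V^0}^n)=-\frac n2\sum_{j>2m+1}\int\log v_j\le Cn\sum_{j>2m+1}a_j^2. \tag{14}
$$

For two such factors $v$ and $\tilde v$, let $b$ and $\sigma$ be the mean and standard deviation of $\log(v/\tilde v)$. Then $\|v-\exp(b)\tilde v\|_{L^2}\le C\sigma$. Integrating gives $|1-\exp(b)|\le C\sigma$, and hence $\|v-\tilde v\|_{L^2}\le C\sigma$. By independence of the coordinates,

$$
\|\log V-\log\tilde V\|_P^2\ge c\sum_j\|v_j-\tilde v_j\|_{L^2}^2. \tag{15}
$$

We use two families, each involving a small constant $c_1$.

For the first family, fix a nonzero smooth function $\varphi$ supported in $(0,1)$ with integral zero, and let $N=\lceil n^{1/(2\gamma+1)}\rceil$. On $t'$ fixed coordinates take

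$$
v_j(s)=1+c_1N^{-\gamma}\sum_{k=0}^{N-1}\pm\varphi(Ns-k),
$$

with the $t'N$ signs ranging over a packing of the cube. The logarithm of the size of the family is at least $t'N/8$. By (14), the divergences are at most $Cc_1^2t'N$. By (15), the squared distances between members, and from members to $V^0$, are at least $cc_1^2t'N^{-2\gamma}$.

For the second family, take $v_j(s)=1+c_1\sqrt{\log p/n}\,(s-\frac12)$ on a set of $t'$ coordinates, which ranges over a packing of subsets of $\{2m+2,\dots,p\}$. Since $(p-2m-1)/t'\ge p/t\ge\sqrt p\ge4$, the logarithm of the size is at least $ct'\log p$. The divergences are at most $Cc_1^2t'\log p$, and the squared distances are at least $cc_1^2t'\log p/n$.

In both families, $\sum_ja_j^2\le C$ and $\int v_j^4\le1+Ca_j^2$. Therefore $\mathbb E[y^8\mid\mathbf x_J]=105\,\mathbb E[V^4\mid\mathbf x_J]\le C$ and $\mathbb E\log V\ge-C$, with constants that do not depend on $B$. So both families lie in $\mathcal P(t,\kappa)$ for large $B$.

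For small $c_1$, Fano's bound gives the first two terms. The largest of the three terms is at least $\mathcal R/3$, which completes the proof. ∎

### A.7 Proof of Theorem 5

Divide $[0,1]$ into $L=2n^2$ equal cells. On each cell, let $\xi$ equal an independent random sign on the left half and the opposite sign on the right half. Let $\xi'$ be an independent copy of the function $\xi$. Put

$$
\omega=\eta/4,\qquad q=V/M,\qquad b=M^{-1/2},\qquad f(\mathbf x)=\frac b2\{\xi(x_{p-1})+\xi'(x_p)\}.
$$

For $r\in\{0,\omega\}$, let $W_r$ be a variable that, given $\mathbf x$, equals $b$ and $-b$ with probability $(1+rq(\mathbf x))/4$ each, and equals $0$ otherwise. Its conditional variance is $(1+rq)/(2M)$. Let $Z_V$ be conditionally $N(0,V-1/(2M))$. These variables are conditionally independent and are drawn afresh for each observation. Consider

$$
\begin{aligned}
H_0:&\quad\mathbf x\text{ has density }1+\omega\,\xi(x_{p-1})\xi'(x_p)q(\mathbf x),&&y=f(\mathbf x)+W_0+Z_V,\\
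H_1:&\quad\mathbf x\text{ is uniform},&&y=f(\mathbf x)+W_\omega+Z_V.
\end{aligned}
$$

The first density integrates to one, because $\int\xi=0$ and $q$ does not involve $x_{p-1}$. It lies in $[1-\omega,1+\omega]$, so $|w_D-1|\le2\omega/(1-\omega)\le\eta$ for all $D$. Given $\xi$ and $\xi'$, both models have the additive mean $f$. Their variances are $V$ and $\{1+\eta/(8M^2)\}V$.

Let $\mathcal A$ be the set of samples in which no two observations share a cell in coordinate $p-1$ or in coordinate $p$. Average the joint density of the sample over $\xi$ and $\xi'$. On $\mathcal A$, the $2n$ signs involved are independent, so the average factorizes over the observations.

For one observation, a pair of signs $(s,s')$ receives weight $(1+\omega ss'q)/4$ under $H_0$ and weight $1/4$ under $H_1$. Thus $f(\mathbf x)$ acts as a copy of $W_\omega$ under $H_0$, and as a copy of $W_0$ under $H_1$. On $\mathcal A$, both mixtures therefore have the density of an i.i.d. sample with uniform $\mathbf x$ and

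$$
y=W_0+W_\omega+Z_V .
$$

That law gives $\mathcal A$ probability at least $1-n^2/L=1/2$. Hence the two mixtures are within total variation distance $1/2$.

The two log variances differ by the constant $\log\{1+\eta/(8M^2)\}$. Apply Le Cam's bound with the Lebesgue $L^2$ norm. All the design densities are at least $3/4$, so the conclusion carries over to $\|\cdot\|_P$. ∎
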